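# Exact Worst-Case Rates for Gradient Regularized Newton Boosting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Regularized Newton (GRN) boosting converges at rate $\mathcal O(\gamma^{-12}k^{-2})$ on convex losses with Lipschitz Hessians, provided that the trees keep a weak gradient edge $\gamma>0$ throughout training. We determine the worst-case rate without this proviso, for every training set and every tree family whose ensembles can fit arbitrary labels. Exactly three rates occur. The rate is $k^{-2}$ if one tree can separate all training points, $k^{-5/3}$ if this fails but each point can be isolated by some tree, and $k^{-1}$ otherwise. The middle case holds whenever some feature has no ties among the $N$ samples and the depth satisfies $2\le d<\log_2N$. The lower bound $k^{-5/3}$ persists for greedily grown trees and for every regularization that is a function of the gradient norm. The same exponent appears for binary cross entropy on nine samples. When an edge is available, we improve $\gamma^{-12}$ to $\gamma^{-4}$ and prove that this is optimal. Finally, we show that regularizing each leaf separately restores $k^{-2}$ in the middle case.

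## 1 Introduction

Gradient Boosting Decision Trees (GBDTs), as implemented in XGBoost [3], fit each new tree to a quadratic model of the loss. Zozoulenko, Falkowski, Cass and Gonon [1] globalized this procedure by adding an $\ell_2$ penalty proportional to the square root of the gradient norm. They proved that the resulting GRN boosting scheme converges at rate $\mathcal O(\gamma^{-12}k^{-2})$, and asked whether the dependence on the weak gradient edge $\gamma$ can be improved.

The edge is a hypothesis on the trajectory, so it cannot be checked from the data and the tree depth. In the experiments of [1] it closely tracks the more familiar cosine angle between weak and exact steps. This suggests that the hypothesis might be removable, or at least replaceable by a cosine condition. Do decision trees actually attain the rate $k^{-2}$?

In the worst case they do so only when a single tree can separate the entire training set. The obstruction is specific to combining gradient regularization with weak learners. A residual can be too small to be worth a split and still dominate the gradient norm, thereby slowing down every other leaf.

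**Contributions:**

- We prove a **trichotomy for tree families**. The worst-case rate of GRN boosting is $k^{-2}$, $k^{-5/3}$ or $k^{-1}$, according to a combinatorial criterion, with matching upper and lower bounds (Theorem 3.1).
- We show that the lower bounds are robust. They cover other regularization rules and greedy trees (Theorem 3.3), and hold on a fixed loss up to an arbitrarily small change in the exponent (Theorem 3.4). The exponent $5/3$ also occurs for cross entropy (Proposition 5.1).
- For general weak learners, we obtain the sharp rates $(\eta\Theta^2k)^{-5/3}$ under a cosine angle $\Theta$ and $(\eta\gamma^2k)^{-2}$ under a weak gradient edge $\gamma$, where $\eta$ is the learning rate (Section 4). The latter settles the question about $\gamma^{12}$.
- We give a **leaf-wise regularization** that achieves $k^{-2}$ with no edge assumption whenever each point can be isolated (Theorem 5.2).

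### 1.1 Related Literature

**Regularized Newton Methods:** The global rate $k^{-2}$ is due to Nesterov and Polyak [4] for cubic regularization, and to Mishchenko [5] and Doikov and Nesterov [6] for gradient regularization. Other powers of the gradient norm are studied in [7]. Cubic regularization on random blocks and subspaces appears in [8, 9], and our leaf-wise rule is an analogue for trees. Tsipinakis and Voigt [10] obtain $k^{-2}$ for multilevel GRN with coarse and fine steps. They combine a gradient measure with the loss decrease, as we do in Theorem 4.2.

**Newton Boosting:** The closest works are [1] and its sequel [2]. The sequel proves an $\mathcal O(\overline\Theta_k^{-4}k^{-2})$ rate, in terms of an averaged cosine angle, for a damped Newton scheme. It assumes positive definite Hessians and semi-strong self-concordance. We keep the algorithm and the loss class of [1].

**Convergence Rates in Boosting:** First-order boosting has rate $\mathcal O(1/k)$ under a Euclidean cosine condition [11], and $\mathcal O(1/k^2)$ with momentum [12]. Lower bounds of order $1/k$ are known for coordinate descent on logistic and exponential losses [13, 14]. Our $1/k$ example uses the same idea of coupling flat and curved samples. To our knowledge, the exponent $5/3$ and the classification are new. Building a function by interpolation along a prescribed trajectory, as in Appendix C.2, follows Cartis, Gould and Toint [15].

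## 2 GRN Boosting as Optimization over Partitions

We first recall the scheme of [1] and then specialize it to trees.

### 2.1 Restricted GRN

Let $L$ be a convex loss on a Hilbert space $\mathcal H$, with $2M$-Lipschitz Hessian and a minimizer $F^*$. Assume that $L(F)\le L(F_0)$ implies $\|F-F^*\|\le\Lambda$. Write
$$g_k=\nabla L(F_k),\qquad H_k=\nabla^2L(F_k),\qquad \Delta_k=L(F_k)-\inf L,$$
and $\|f\|_A^2=\langle f,Af\rangle$. Let $\mathcal F\subset\mathcal H$ be closed under scalar multiplication, and let $\eta\in(0,1]$. GRN sets $\lambda_k=\sqrt{M\|g_k\|}$ and $K_k=H_k+\lambda_kI$, and updates
$$f^w_{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{\langle g_k,f\rangle+\tfrac12\|f\|_{K_k}^2\Big\},\qquad F_{k+1}=F_k+\eta f^w_{k+1}.\tag{1}$$
It stops moving if $g_k=0$. Equivalently, $f^w_{k+1}$ is a closest element of $\mathcal F$, in the $K_k$-norm, to the exact step $f_{k+1}=-K_k^{-1}g_k$. The extra factor $C\ge1$ allowed in $\lambda_k$ by [1] is covered by replacing $M$ with $C^2M$.

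**Definition 2.1.** The **cosine angle** in round $k$ is $\Theta_k=\|f^w_{k+1}\|_{K_k}/\|f_{k+1}\|_{K_k}$. The round has **weak gradient edge** $\gamma\in(0,1]$ if
$$\|g_k+K_kf^w_{k+1}\|^2\le(1-\gamma^2)\|g_k\|^2.$$

### 2.2 Tree Families and Admissible Losses

Fix $N\ge2$ distinct inputs $x_i$ and identify $F$ with its vector of predictions $u_i=F(x_i)$. We write $|\cdot|$ for the Euclidean norm, so that the boosting norm is $\|\cdot\|=|\cdot|/\sqrt N$. The loss is $L(F)=\frac1N\sum_il_i(u_i)$ with $l_i=l(\cdot,y_i)$. The sample derivatives are $g_{(i)}=l_i'(u_i)$ and $h_{(i)}=l_i''(u_i)$.

A tree family is described by the set $\Pi$ of partitions of $\{1,\dots,N\}$ into leaves that it can produce. Thus $\mathcal F=\bigcup_{\pi\in\Pi}V_\pi$, where $V_\pi$ consists of the vectors that are constant on each leaf of $\pi$. The update (1) selects a partition with the largest gain $\Gamma(\pi)$ and uses leaf values $w_B$, where
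$$\Gamma(\pi)=\sum_{B\in\pi}\frac{\big(\sum_{i\in B}g_{(i)}\big)^2}{\sum_{i\in B}(h_{(i)}+\lambda_k)},\qquad w_B=-\frac{\sum_{i\in B}g_{(i)}}{\sum_{i\in B}(h_{(i)}+\lambda_k)}.\tag{2}$$

**Definition 2.2.** The family $\Pi$ is

- **spanning** if the spaces $V_\pi$ span $\mathbb R^N$;
- **isolating** if every singleton $\{i\}$ is a leaf of some $\pi\in\Pi$;
- **interpolating** if it contains the partition into singletons.

Each property implies the preceding one. We assume throughout that $\Pi$ is spanning, since otherwise even the squared loss cannot always be minimized.

**Definition 2.3.** A loss is **admissible** if each $l_i''$ is $1$-Lipschitz with values in $[0,1]$, and the sublevel condition of Section 2.1 holds with $F_0=0$ and $\Lambda=1$. The **worst-case error** $R_k$ of a scheme is the supremum of $\Delta_k$ over admissible losses.

An admissible loss has a $\sqrt N$-Lipschitz Hessian [1, Proposition 5.1]. For any $M\ge\sqrt N/2$, it therefore meets every hypothesis of the global rate theorem [1, Theorem 4.6], except possibly the edge condition.

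The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that may depend on $\Pi,\eta,M$ and on any rule or loss that has been fixed. Rates written with them refer to all sufficiently large $k$.

## 3 Exact Rates for Decision Trees

All proofs are given in the appendices.

### 3.1 Three Exponents

**Theorem 3.1 (Trichotomy).** *For every $\eta\in(0,1]$ and $M\ge\sqrt N/2$, GRN boosting satisfies*
$$R_k\asymp\begin{cases}k^{-2}&\text{if }\Pi\text{ is interpolating},\\ k^{-5/3}&\text{if }\Pi\text{ is isolating but not interpolating},\\ k^{-1}&\text{if }\Pi\text{ is not isolating}.\end{cases}$$

In the first case $\mathcal F=\mathcal H$, so the weak step is the exact step. The second case covers the usual situation with continuous features.

**Corollary 3.2.** *If some feature takes $N$ distinct values, then trees of depth at most $d$, with $2\le d<\log_2N$, give $R_k\asymp k^{-5/3}$. Stumps on $N\ge3$ points of the real line give $R_k\asymp k^{-1}$.*

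Indeed, two thresholds on that feature isolate any point, while $2^d<N$ leaves cannot separate all points. Stumps on the line are spanning but cannot isolate an interior point.

The exponent $5/3$ has a short informal explanation. Suppose that some samples have no curvature and gradient of size $\varepsilon$. Suppose also that two samples with unit curvature share a leaf and have residuals $\pm G$, where $G\gg\varepsilon$. Then $\lambda\approx\sqrt G$. Separating the curved pair gains about $G^2$, while a split among the flat samples gains about $\varepsilon^2/\sqrt G$. The pair is therefore ignored up to $G\approx\varepsilon^{4/5}$. At that level the flat samples advance by $\varepsilon/\lambda\approx\varepsilon^{3/5}$ per round, so an error of order $\varepsilon$ survives for $\varepsilon^{-3/5}$ rounds.

### 3.2 Other Regularization Rules and Greedy Trees

By *greedy construction* we mean that every node of depth less than $d$ is divided, whenever possible, by an axis-aligned split of largest gain.

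**Theorem 3.3 (Lower Bounds).**

1. *Suppose that $\Pi$ is not interpolating. For every $\eta\in(0,1]$ and every function $\varphi:(0,\infty)\to(0,\infty)$, the scheme (2) with $\lambda_k=\varphi(\|g_k\|)$ has $R_k\gtrsim k^{-5/3}$. If $\Pi$ comes from the axis-aligned trees of depth at most $d$, the same holds with greedy construction.*
2. *Suppose that $\Pi$ is not isolating. Consider any scheme that selects some $\pi\in\Pi$ in each round and adds*
$$-\theta_B\,\frac{\sum_{i\in B}g_{(i)}}{\sum_{i\in B}h_{(i)}},\qquad\theta_B\in[0,1],$$
*to every leaf $B$ with positive denominator. However $\pi$ and $\theta_B$ are chosen, $R_k\ge1/(32Nk)$ for all large $k$.*

Part 1 includes constant regularization and every power of the gradient norm. Part 2 includes vanilla, damped, clipped and $\ell_2$-regularized Newton leaf values.

### 3.3 Slow Convergence on a Fixed Loss

The loss that witnesses $R_k$ may depend on $k$. One might therefore hope that each fixed loss still converges at rate $k^{-2}$, with its own constant. This is false.

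**Theorem 3.4 (Fixed Loss).** *Let $\Pi$ be non-interpolating, $\eta\in(0,1)$, $M\ge\sqrt N/2$ and $\delta>0$. Break ties by a fixed ordering of $\Pi$. There is one admissible loss on which GRN boosting satisfies*
$$\Delta_k\gtrsim k^{-5/3-\delta}\ \text{ if }\Pi\text{ is isolating},\qquad\Delta_k\gtrsim k^{-1-\delta}\ \text{ otherwise}.$$

There is no conflict with the conditional theorem of [1]. Taken together, the two results show that every non-interpolating tree family has an admissible loss for which no positive weak gradient edge holds along the whole trajectory.

## 4 Sharp Rates for General Weak Learners

We return to the setting of Section 2.1. In this section $C$ and $c$ denote positive absolute constants.

**Theorem 4.1 (Cosine Angle).** *Suppose that $H_t\preceq SI$ and $\Theta_t\ge\Theta>0$ for $t<k$. With $\tau=\eta\Theta^2k$,*
$$\Delta_k\le\max\left\{\frac{C(SM^2\Lambda^8)^{1/3}}{\tau^{5/3}},\ \frac{CM\Lambda^3}{\tau^2},\ \Delta_0e^{-\tau/12}\right\}.$$

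**Theorem 4.2 (Weak Gradient Edge).** *Suppose that the rounds $t<k$ have weak gradient edge $\gamma$. With $\tau=\eta\gamma^2k$,*
$$\Delta_k\le\max\left\{\frac{CM\Lambda^3}{\tau^2},\ \Big(\Delta_0+\frac{\|g_0\|^{3/2}}{\sqrt M}\Big)e^{-\tau/8}\right\}.$$

The improvement from $\gamma^{-12}$ to $\gamma^{-4}$ rests on two observations. The error $g_k+K_kf^w_{k+1}$ is orthogonal to the weak step, and any growth of $\|g_k\|^{3/2}$ is paid for by the decrease in loss in the same round.

**Theorem 4.3 (Sharpness).** *Fix $S,M,\Lambda>0$, $\eta\in(0,1]$ and an integer $n\ge1$. For every sufficiently large $k$, there is a run of GRN that satisfies the hypotheses of Theorem 4.1 with $\Theta^2=1/(2n)$ and has*
$$\Delta_k\ge c\,(SM^2\Lambda^8)^{1/3}(\eta\Theta^2k)^{-5/3}.$$
*There is also a run that satisfies the hypotheses of Theorem 4.2 with $\gamma^2=1/n$ and has*
$$\Delta_k\ge c\,M\Lambda^3(\eta\gamma^2k)^{-2}.$$

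The leading terms of both upper bounds are thus optimal in all parameters simultaneously.

**Remark 4.4.** The two measures of weak learner quality can be far apart for trees. In the example behind Theorem 3.3(1), the first $k$ rounds of GRN have $\Theta_t^2\ge15/16$, while their best weak gradient edge is of order $k^{-1/3}$.

## 5 Practical Considerations

### 5.1 Binary Cross Entropy on Nine Samples

The exponent $5/3$ does not require a specially designed loss. Take one categorical feature with three one-hot encoded levels. Give each level three samples, of which one, two and three are positive, respectively. As a function of the three logits, the cross entropy is
$$L(F)=\frac13\sum_{i=1}^3\big(\log(1+e^{u_i})-y_iu_i\big),\qquad y=\big(\tfrac13,\tfrac23,1\big).$$
A stump separates one level from the other two.

**Proposition 5.1.** *Run GRN boosting with stumps on this loss from $F_0=0$, using any $M$ for which the Hessian is $2M$-Lipschitz. For all but countably many $\eta\in(0,1)$, we have $\Delta_k\asymp k^{-5/3}$.*

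As always when a level contains only one class, the infimum is not attained. This example therefore complements the admissible losses of Theorem 3.4.

### 5.2 Leaf-wise Regularization

The slowdown arises because gradients in one leaf regularize all the others. This can be avoided with the statistics already used in split finding. Let $\bar g_B$ and $\bar h_B$ be the means of the sample gradients and Hessians in a leaf $B$. If the $l_i''$ are $M_0$-Lipschitz, replace (2) by
$$\lambda_B=\sqrt{M_0|\bar g_B|},\qquad\Gamma(\pi)=\sum_{B\in\pi}\frac{|B|\,\bar g_B^2}{\bar h_B+\lambda_B},\qquad w_B=-\frac{\bar g_B}{\bar h_B+\lambda_B},\tag{3}$$
with the convention $0/0=0$. For admissible losses we take $M_0=1$.

**Theorem 5.2 (Leaf-wise GRN).** *If $\Pi$ is isolating, then for every $\eta\in(0,1]$ and $k\ge1$ the scheme (3) satisfies*
$$R_k\le\Big(\frac{68N}{\eta k}\Big)^2.$$

Consequently, among the schemes of Theorem 3.3(2), the rate $k^{-2}$ is attainable if and only if the tree family is isolating.

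## Conclusion, Limitations, and Future Work

The worst-case exponent of GRN boosting is determined by whether trees can isolate the training points, and whether one tree can isolate all of them at once. The edge dependence in [1] improves to exactly $\gamma^{-4}$. The edge hypothesis itself cannot be removed for any non-interpolating family, although leaf-wise regularization makes it unnecessary for isolating ones.

These are worst-case statements about training error, and the constants in Theorem 3.1 depend on the dataset. Particular losses, such as the squared loss, converge faster. The upper bounds in Theorems 3.1 and 5.2 use a tree of maximal gain, and greedy construction might be slower. Finding the exact exponent for greedy trees, and the sharp dependence on $N$ and the depth, remains open. Our lower bounds do not cover schemes that reweight earlier trees, such as momentum boosting [12].

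## A Upper Bound Proofs and Technical Lemmas

Within one round we drop the index $k$ and write $f$ for the exact step and $s$ for the weak step. A superscript $+$ marks the next round.

### A.1 Basic Inequalities

We use the standard Taylor bounds for a $2M$-Lipschitz Hessian [4]:
$$L(F+v)\le L(F)+\langle g,v\rangle+\tfrac12\|v\|_H^2+\tfrac M3\|v\|^3,\qquad\|\nabla L(F+v)-g-Hv\|\le M\|v\|^2.$$
The first lemma is contained in the proof of [1, Proposition 4.2].

**Lemma A.1.** *We have $-\langle g,s\rangle=\|s\|_K^2$, $\ \lambda\|s\|\le\|g\|$, and $L(F)-L(F+\eta s)\ge\frac\eta2\|s\|_K^2$.*

*Proof.* The identity expresses that $s$ is optimal among its scalar multiples. It gives $\lambda\|s\|^2\le\|g\|\|s\|$, and hence also $M\|s\|\le\lambda$. The Taylor bound now yields
$$L(F+\eta s)-L(F)\le-\eta\|s\|_K^2+\tfrac{\eta^2}2\|s\|_H^2+\tfrac{\eta^3}3\lambda\|s\|^2\le-\tfrac\eta2\|s\|_K^2.\qquad\square$$

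**Lemma A.2.** *Let $v=F-F^*$ and $p=\langle g,v\rangle>0$. Then*
$$\|f\|_K^2\ge\frac{p^2}{p+3\lambda\|v\|^2}.$$

*Proof.* For $t\in(0,1]$, convexity and the Taylor bound give
$$0\le\langle\nabla L(F-tv),v\rangle\le p-t\|v\|_H^2+Mt^2\|v\|^3.$$
Taking $t=\min\{1,\sqrt{p/(M\|v\|^3)}\}$ and using $p\le\|g\|\|v\|$, we get
$$\|v\|_H^2\le p+2\sqrt{pM\|v\|^3}\le p+2\lambda\|v\|^2.$$
Thus $\|v\|_K^2\le p+3\lambda\|v\|^2$. Finally, $p\le\|f\|_K\|v\|_K$ by Cauchy–Schwarz. $\square$

**Lemma A.3.** *Let $z_t\ge0$ be nonincreasing, and let $c,\beta,m>0$. If $z_{t+1}\le z_t-cz_t^{1+\beta}$ for at least $m$ indices $t<k$, then $z_k\le(\beta cm)^{-1/\beta}$.*

*Proof.* Assume $z_k>0$. By convexity of $z\mapsto z^{-\beta}$, each such index increases $z_t^{-\beta}$ by at least $\beta c$. $\square$

### A.2 General Weak Learners

*Proof of Theorem 4.1.* Put $D=\|f\|_K^2$. Lemma A.1 gives $\Delta-\Delta^+\ge\frac12\eta\Theta^2D$. Since $p\ge\Delta$ and $\|v\|\le\Lambda$, Lemma A.2 gives
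$$\Delta^2\le D\Delta+3\lambda\Lambda^2D.$$
Hence $D\ge\Delta/2$ or $\Delta^2\le6\lambda\Lambda^2D$. Moreover, $D\ge\|g\|^2/(S+\lambda)=\lambda^4/(M^2(S+\lambda))$, so
$$\lambda\le\max\{(2M^2SD)^{1/4},(2M^2D)^{1/3}\}.$$
Every round therefore satisfies one of
$$D\ge\frac{c\,\Delta^{8/5}}{(SM^2\Lambda^8)^{1/5}},\qquad D\ge\frac{c\,\Delta^{3/2}}{(M\Lambda^3)^{1/2}},\qquad D\ge\frac\Delta2,$$
with $c$ absolute. One alternative occurs in at least $k/3$ rounds. In the first two cases apply Lemma A.3 with $\beta=3/5$ and $\beta=1/2$. In the third, $\Delta_k\le\Delta_0(1-\eta\Theta^2/4)^{k/3}\le\Delta_0e^{-\tau/12}$. $\square$

*Proof of Theorem 4.2.* Set
$$e=g+Ks,\qquad x=\frac{\lambda^2\|s\|^2}{\|g\|^2}\in[0,1],\qquad\alpha=\frac{\eta\gamma^2}2.$$
Lemma A.1 shows that $\langle e,s\rangle=0$. Therefore
$$\|e-\lambda s\|\le\sqrt{1-\gamma^2+x}\,\|g\|\le\Big(1-\frac{\gamma^2}2+\frac x2\Big)\|g\|.$$
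We have $g^+=(1-\eta)g+\eta(e-\lambda s)+\zeta$, where $\|\zeta\|\le M\eta^2\|s\|^2=\eta^2x\|g\|$. Hence
$$\|g^+\|\le\big(1-\alpha+\tfrac32\eta x\big)\|g\|.$$

Let $W=\|g\|^{3/2}/\sqrt M$. Lemma A.1 gives $\Delta-\Delta^+\ge\frac\eta2\lambda\|s\|^2=\frac\eta2xW$. The map $z\mapsto z^{3/2}$ has slope at most $8/3$ on $[0,5/2]$, so
$$W^+\le(1-\alpha+4\eta x)W\le(1-\alpha)W+8(\Delta-\Delta^+).$$
The potential $\Phi=W+8\Delta$ thus satisfies $\Phi^+\le\Phi-\alpha W$.

In every round, $W\ge\Phi/2$ or $\Delta\ge\Phi/16$. In the latter case, $\Delta\le\Lambda\|g\|$ gives $W\ge\Phi^{3/2}/(64\sqrt{M\Lambda^3})$. One alternative occurs in at least $k/2$ rounds, so by Lemma A.3
$$\Phi_k\le\max\Big\{\Phi_0e^{-\alpha k/4},\ \Big(\frac{256}{\alpha k}\Big)^2M\Lambda^3\Big\}.$$
The claim follows from $\Delta_k\le\Phi_k/8$. $\square$

### A.3 Decision Trees

For admissible losses, $\|g\|\le1$ and $\Delta\le1/2$ on the initial sublevel set.

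*Proof of the upper bounds in Theorem 3.1.* If $\Pi$ is interpolating, apply Theorem 4.2 with $\gamma=1$.

If $\Pi$ is isolating, then
$$N\|s\|_K^2=\max_\pi\Gamma(\pi)\ge\max_i\frac{g_{(i)}^2}{h_{(i)}+\lambda}\ge\|f\|_K^2.$$
Theorem 4.1 applies with $\Theta^2=1/N$ and $S=1$.

For any spanning family, compactness of the unit sphere gives $\theta>0$ such that every $g$ has an orthogonal projection of norm at least $\theta\|g\|$ onto some $V_\pi$. Comparing $s$ with the multiples of that projection yields
$$\|s\|_K^2\ge\frac{\theta^2\|g\|^2}{1+\lambda}\ge\frac{\theta^2\Delta^2}{1+\sqrt M}.$$
Lemmas A.1 and A.3 give $R_k\lesssim1/k$. $\square$

*Proof of Theorem 5.2.* Let $D=\max_ig_{(i)}^2/(h_{(i)}+|g_{(i)}|^{1/2})$. On a leaf $B$, the scheme takes an exact one-dimensional GRN step, with $M=1$, for the function $w\mapsto|B|^{-1}\sum_{i\in B}l_i(u_i+w)$. Summing Lemma A.1 over the leaves and using isolation gives
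$$\Delta-\Delta^+\ge\frac\eta{2N}\max_\pi\Gamma(\pi)\ge\frac{\eta D}{2N}.$$

The vector $F^*$ minimizes each $l_i$ separately. Put $v=F-F^*$ and $p_i=g_{(i)}v_i=|g_{(i)}||v_i|$. Lemma A.2, applied to $l_i$, gives $p_i^2\le D\big(p_i+3\sqrt{p_i|v_i|^3}\big)$. Consequently
$$p_i\le2D+(6D)^{2/3}|v_i|.$$
Averaging over $i$, and using convexity and $\|v\|\le1$, we obtain $\Delta\le2D+(6D)^{2/3}$. Since $\Delta\le1/2$, this implies $D\ge\Delta^{3/2}/17$. Apply Lemma A.3 with $c=\eta/(34N)$ and $\beta=1/2$. $\square$

## B Worst-Case Lower Bound Proofs

### B.1 Building Blocks

Let $b$ be the convex function with $b(0)=b'(0)=0$ and $b''(u)=\min\{\max\{u,0\},1\}$. The **ramp** of slope $\alpha>0$ and length $\ell$ is
$$u\mapsto-\alpha u+b(-u)+b(u-\ell).$$
It is linear on $[0,\ell]$, and its second derivative is $1$-Lipschitz with values in $[0,1]$. On $[0,\ell/2]$ it exceeds its minimum by at least $\alpha\ell/2$. Ramps have length $1/2$ unless stated otherwise.

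A **smooth step** of height $J$ and width $w$ is a translate of $u\mapsto J\big(3(u/w)^2-2(u/w)^3\big)$ on $[0,w]$. Its derivative lies in $[0,3J/(2w)]$, vanishes at both endpoints, and is $6J/w^2$-Lipschitz.

**Lemma B.1.** *Let convex functions $L_j$ on a finite-dimensional space converge locally uniformly to a convex function. Suppose that the set $Z$ of minimizers of the limit contains $0$ and has diameter at most $\Lambda/2$. For large $j$, the set $\{L_j\le L_j(0)\}$ is compact with diameter at most $\Lambda$.*

*Proof.* For large $j$ we have $L_j>L_j(0)$ on the compact set of points at distance exactly $\Lambda/4$ from $Z$. The sublevel set is closed, convex and contains $0$, so it stays within distance $\Lambda/4$ of $Z$. $\square$

In particular, a loss made of ramps of length $1/2$ and quadratics $\frac12(u+r_i)^2$ is admissible once all slopes and offsets $r_i$ are small enough.

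### B.2 The Exponent $5/3$

Suppose that $\Pi$ is not interpolating, and choose $\pi^*\in\Pi$ with the most leaves. Since $\Pi$ is spanning, $\pi^*$ has at least two leaves. Fix a leaf $B_0$ with at least two points. We call its points **stiff** and all other points **flat**.

Choose $a\in V_{\pi^*}$ that vanishes on $B_0$ and takes distinct positive integer values on the other leaves. No other $\pi\in\Pi$ refines $\pi^*$, so each such $\pi$ has a leaf containing points $i,j$ with $|a_i-a_j|\ge1$. Hence
$$\min_{v\in V_\pi}|a-v|^2\ge\tfrac12\qquad\text{for all }\pi\ne\pi^*.\tag{4}$$

**Lemma B.2.** *Let $\lambda>0$, let $r\neq0$ be supported on $B_0$, and put $\varepsilon=4\sqrt\lambda\,|r|$. Suppose that $g=r-\varepsilon a$, with $h_{(i)}=1$ on stiff points and $h_{(i)}=0$ on flat points. Then $\pi^*$ is the unique maximizer of $\Gamma$. For trees of depth at most $d$, the vector $a$ can be chosen, independently of $\lambda$ and $r$, so that greedy construction also returns $\pi^*$.*

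*Proof.* We measure distances in the norm $|v|_K^2=\sum_i(h_{(i)}+\lambda)v_i^2\ge\lambda|v|^2$. The exact step is
$$f=\frac\varepsilon\lambda a-\frac r{1+\lambda}.$$
Put $U=\varepsilon/\sqrt\lambda$. The second term of $f$ has norm at most $|r|=U/4$, so $f$ is within $U/4$ of $V_{\pi^*}$. By (4), its distance from any other $V_\pi$ is at least $(1/\sqrt2-1/4)U>U/4$. This proves the first claim.

For the second, take a tree of depth at most $d$ that realizes $\pi^*$ and has no empty nodes. Label the two children of each node by $0$ and $1$, with only zeros on the path to $B_0$. On the leaf with path labels $e_1,e_2,\dots$, set
$$a_i=\sum_je_j(20N)^{d-j}.$$
These are distinct nonnegative integers on distinct leaves, and they vanish on $B_0$.

Consider a node whose split determines $e_j$, and put $x=(20N)^{d-j}\ge1$. The later digits contribute at most $x/(10N)$. Greedy splitting minimizes the distance from $f$, restricted to this node, to the vectors that are constant on both parts.

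For the intended split, approximate $a$ by its truncation after digit $j$. The truncation is exact on stiff points, so the distance is at most $(x/10+1/4)U$. Any other split, or no split, keeps together two points whose values of $a$ differ by at least $0.9x$. Its distance is at least $(0.9x/\sqrt2-1/4)U$, which is strictly larger for $x\ge1$.

Greedy construction therefore reproduces every intended split. It cannot split further, because $\pi^*$ has the most leaves. $\square$

*Proof of Theorem 3.3(1).* We distinguish two cases.

**Case 1: there are arbitrarily small $G$ with $\varphi(G)\le\eta\sqrt{G/12}$.** For such a $G$, put $w=\sqrt{12G}$. Give all points the same loss $l$, where $l'=-G$ on $(-\infty,0]$, $l'=G$ on $[w,\infty)$, and $l'$ is a smooth step in between. Then $l''$ is $1$-Lipschitz and at most $3G/w$. Since $l(0)-\min l\le Gw/2$, every coordinate of the initial sublevel set lies in $[-Nw/2,\,w+Nw/2]$. The loss is therefore admissible for small $G$.

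The exact step is a constant vector, so every tree reproduces it. Since $\eta G/\varphi(G)\ge w$, the predictions alternate between $0$ and $\eta G/\varphi(G)$ forever. Hence $R_k$ is bounded below by a positive constant.

**Case 2: $\varphi(G)>\eta\sqrt{G/12}$ for all small $G$.** Given $k$, let $G=c_0k^{-4/3}$ and $\lambda=\varphi(G)$, where $c_0$ is a small constant. Choose $r$ supported on $B_0$, with zero sum, and $\varepsilon$ such that
$$|r|^2=\frac{NG^2}{1+16\lambda|a|^2},\qquad\varepsilon=4\sqrt\lambda\,|r|.$$
Give stiff points the losses $\frac12(u+r_i)^2$, and flat points the ramps of slope $a_i\varepsilon$. Then $g_0=r-\varepsilon a$ and $\|g_0\|=G$. The loss is admissible for large $k$ by Lemma B.1.

By Lemma B.2, the first round selects $\pi^*$. The value on $B_0$ is zero, and each flat point advances by $\eta a_i\varepsilon/\lambda$. As long as the flat points remain in $[0,1/2]$, all sample derivatives are unchanged and the same round repeats. Since $\lambda\gtrsim\sqrt G$,
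$$\frac\varepsilon\lambda\le\frac{4\sqrt N\,G}{\sqrt\lambda}\lesssim G^{3/4}=\frac{c_0^{3/4}}k.$$
For small $c_0$, all flat points therefore stay in $[0,1/4]$ for $k$ rounds, and $\Delta_k\ge\varepsilon/(4N)$. Finally, $\varepsilon^2=16\lambda NG^2/(1+16\lambda|a|^2)$ increases with $\lambda$, so $\varepsilon\gtrsim G^{5/4}\asymp k^{-5/3}$. $\square$

In Case 2 we have $|f-s|_K\le|r|$ and $|f|_K\ge4|r|$, while $g+Ks=r$. Thus $\Theta_t^2\ge15/16$, and the best edge satisfies $\gamma^2=16\lambda|a|^2/(1+16\lambda|a|^2)$. For GRN, $\lambda\asymp k^{-2/3}$, which proves Remark 4.4.

### B.3 The Exponents $1$ and $2$

*Proof of Theorem 3.3(2).* Suppose that point $1$ cannot be isolated. Give it the ramp of slope $\varepsilon=1/(8k)$, and give all other points the loss $u^2/2$. This is admissible for large $k$. Whenever $u_1\in[0,1/2]$, the sample derivatives are those of
$$q(u)=-\varepsilon u_1+\tfrac12\sum_{i\ge2}u_i^2.$$
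Every leaf contains a point other than $1$, so its Hessian sum is at least $1$. An allowed increment $w$ on a leaf therefore decreases $q$ by at least $w^2/2$.

Suppose that the first coordinate lies in $[0,1/2]$ at times $0,\dots,t-1$. Let $w_0,\dots,w_{t-1}$ be its increments and $z=\sum_jw_j$ its value at time $t$. Then
$$\frac{z^2}{2t}\le\frac12\sum_{j<t}w_j^2\le-q(F_t)\le\varepsilon z.$$
Hence $0\le z\le2t\varepsilon$. By induction, the first coordinate stays in $[0,1/4]$ up to time $k$, and $\Delta_k\ge\varepsilon/(4N)$. $\square$

*Proof of the lower bounds in Theorem 3.1.* The last two cases follow from Theorem 3.3. For the first, give all points the ramp of slope $\varepsilon=M/(4k)^2$. Every round advances all predictions by $\eta\sqrt{\varepsilon/M}\le1/(4k)$, so $\Delta_k\ge\varepsilon/4$. $\square$

### B.4 Sharpness for General Weak Learners

*Proof of Theorem 4.3.* Work in Euclidean space with its usual norm, and let $\mathcal F$ consist of the multiples of coordinate vectors. GRN then selects a coordinate maximizing $g_{(i)}^2/(h_{(i)}+\lambda)$. We break ties cyclically.

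Build ramps from $b''(u)=\min\{2M\max\{u,0\},S\}$. Put $\sigma=n\Lambda/(8\eta k)$, and let $\lambda$ be as specified below. Take $L$ to be a sum of coordinate losses, of which $n$ are ramps of slope $\lambda\sigma/\sqrt n$ and length $\Lambda/(2\sqrt n)$.

Suppose that the regularization equals $\lambda$ and that only ramp coordinates are selected. For $k\ge n$, each is selected at most $2k/n$ times and advances by $\eta\sigma/\sqrt n$ each time. It therefore stays in the first half of its ramp. The gradient and Hessian remain constant, so the supposition needs checking only in the first round. We then have
$$\Delta_k\ge\lambda\sigma\Lambda/4.\tag{5}$$

*Weak gradient edge.* Use only the $n$ ramps and set $\lambda=M\sigma$. Then $\|g\|=\lambda\sigma$, so $\sqrt{M\|g\|}=\lambda$. The vector $g+Ks$ is $g$ with one coordinate set to zero, which gives $\gamma^2=1/n$. By (5), $\Delta_k\ge M\Lambda^3/\big(256(\eta\gamma^2k)^2\big)$.

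*Cosine angle.* Set $\lambda=(M^2S\sigma^2)^{1/3}$, which is less than $S$ for large $k$. Add $n$ coordinates with loss $\frac S2(u+y)^2$, where $nS^2y^2=\lambda\sigma^2(S-\lambda)$. Then $\|g\|^2=\lambda S\sigma^2=\lambda^4/M^2$, as required. A ramp coordinate has gain $\lambda\sigma^2/n$. A quadratic coordinate has the smaller gain
$$\frac{\lambda\sigma^2}n\cdot\frac{S-\lambda}{S+\lambda}.$$
Only ramp coordinates are selected, and $\Theta_t^2\ge1/(2n)$. Since $\sigma=\Lambda/(16\eta\Theta^2k)$, the claim follows from (5).

In both examples the Hessian is $2M$-Lipschitz and bounded by $S$. All slopes and offsets tend to zero as $k\to\infty$, so Lemma B.1 gives the sublevel condition. $\square$

## C Lower Bounds on a Fixed Loss

On a fixed loss the stiff residual is eventually worth a split. We show that each such split reduces it only by a bounded factor, which keeps it at the critical size $\varepsilon^{4/5}$.

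### C.1 One Round near the Optimum

Let $\Pi$ be isolating but not interpolating, let $\eta<1$, and take $\pi^*,B_0,a$ from Appendix B.2. A round is **regular** if it selects $\pi^*$, and **exceptional** otherwise. A leaf is **anchored** if it meets $B_0$, and **free** otherwise.

For $i\in B_0$, let $r_i$ be the prediction minus the minimizer of $l_i$. Let $r^\circ\in\mathbb R^{B_0}$ be $r$ minus its mean. We consider states with
$$\begin{aligned}g_{(i)}&=r_i+\mathcal O(r_i^2),&h_{(i)}&=1+\mathcal O(|r_i|)&&(i\in B_0),\\ g_{(i)}&=-a_i\varepsilon,&h_{(i)}&\in[0,\varepsilon]&&(i\notin B_0),\end{aligned}\tag{6}$$
where $\varepsilon>0$, and we put $\rho=\varepsilon^{4/5}$. All asymptotic notation is uniform as $(r,\varepsilon)\to0$.

In such a state, $\lambda\asymp(|r|+\varepsilon)^{1/2}$, so $\lambda=o(1)$ and $\varepsilon=o(\lambda)$. Writing bars for means, (2) gives
$$w_B=\begin{cases}-\bar r_{B\cap B_0}+o(|r|)+\mathcal O(\varepsilon)&\text{if }B\text{ is anchored},\\(1+o(1))\,\bar a_B\,\varepsilon/\lambda&\text{if }B\text{ is free}.\end{cases}\tag{7}$$

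**Lemma C.1.** *There are constants $C_1\ge1$ and $c_1\in(0,1)$ such that the following hold whenever $|r|$ and $\varepsilon$ are sufficiently small.*

1. *If $|r|\ge C_1\rho$, then $|r^+|\le(1-c_1)|r|$. Otherwise $|r^+|\le\frac32C_1\rho$.*
2. *A regular round leaves $r^\circ$ unchanged.*
3. *If $|r|\le2C_1\rho$ and the round is exceptional, then $|(r^+)^\circ|\ge c_1\rho$ and $|r^+|^2\le|r|^2-c_1\rho^2$.*

*Proof.* Let $P_\pi$ be the orthogonal projection on $\mathbb R^{B_0}$ that averages over the nonempty sets $B\cap B_0$ with $B\in\pi$. Put
$$E=\varepsilon^2/\lambda,\qquad A(\pi)=\sum_{B\in\pi\text{ free}}|B|\,\bar a_B^2.$$
Since $\varepsilon=o(\sqrt E)$, equations (2) and (7) give
$$r^+=r-\eta P_\pi r+o(|r|)+\mathcal O(\varepsilon),\qquad\Gamma(\pi)=|P_\pi r|^2+A(\pi)E+o(|r|^2+E).\tag{8}$$
We have $A(\pi^*)=|a|^2$, while (4) gives $A(\pi)\le|a|^2-\frac12$ for $\pi\ne\pi^*$. We also use $\varepsilon=o(\rho)$ and
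$$|r-\eta P_\pi r|^2\le|r|^2-\eta|P_\pi r|^2.\tag{9}$$

*Item 1.* If $|r|\ge C_1\rho$, then $E\lesssim\rho^{5/2}|r|^{-1/2}\le C_1^{-5/2}|r|^2$. Choose $C_1$ so large that $|a|^2E\le|r|^2/(4N)$. A partition isolating the largest coordinate of $r$ has $|P_\pi r|^2\ge|r|^2/N$. By (8), the selected partition therefore has $|P_\pi r|^2\ge|r|^2/(2N)$. The contraction follows from (8) and (9). The same two relations give the bound for $|r|<C_1\rho$.

*Item 2.* All stiff points receive the same increment.

*Item 3.* Here $\lambda\lesssim\rho^{1/2}$, so $E\gtrsim\rho^2\gtrsim|r|^2$. Every $P_\pi$ fixes the constants, so
$$|P_\pi r|^2-|P_{\pi^*}r|^2=|P_\pi r^\circ|^2.$$
The inequality $\Gamma(\pi)\ge\Gamma(\pi^*)$ and (8) now yield
$$|P_\pi r^\circ|^2\ge E/2-o(E)\gtrsim\rho^2.$$
Together with (8) and (9), this gives the decrease in $|r|^2$. It also gives $|r^\circ|\gtrsim\rho$. Finally, $(r^+)^\circ=(I-\eta P_\pi)r^\circ+o(\rho)$ has norm at least $(1-\eta)|r^\circ|-o(\rho)\gtrsim\rho$. $\square$

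### C.2 Isolating Families

*Proof of Theorem 3.4 for isolating $\Pi$.* We first prescribe the derivatives seen by the algorithm and then construct a loss that produces them.

**Part A: the trajectory.** Fix $\beta\in(5/3,5)$ and a large $T$. Put $\varepsilon_t=(t+T)^{-\beta}$ and $\rho_t=\varepsilon_t^{4/5}$. Choose $z\in\mathbb R^{B_0}$ with zero sum and $|z|=\rho_0$, and give the stiff points the losses $\frac12(u+z_i)^2$.

Run GRN from $F_0=0$, letting each flat point report gradient $-a_i\varepsilon_t$ and Hessian $0$, where $t$ counts the regular rounds completed so far. The ratio $\rho_{t+1}/\rho_t$ is less than $1$ and tends to $1$ uniformly as $T\to\infty$. For large $T$, Lemma C.1 and induction therefore give
$$c_1\rho_t\le|r^\circ|\le|r|\le2C_1\rho_t$$
in every round. In particular, $\lambda\asymp\varepsilon_t^{2/5}$. By item 3 of the lemma, at most $4C_1^2/c_1$ exceptional rounds occur consecutively. Hence $t\to\infty$.

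Fix a flat point $i$. By (7), a regular round advances it by $\asymp\varepsilon_t^{3/5}$. An exceptional round either advances it by $\mathcal O(\varepsilon_t^{3/5})$ or moves it by $\mathcal O(\varepsilon_t^{4/5})$ in either direction.

Let $I_t$ be the smallest closed interval containing its positions while the counter equals $t$. This interval has length $\mathcal O(\varepsilon_t^{3/5})$. The total backward motion during that period is $\mathcal O(\varepsilon_t^{4/5})$. So for large $T$, the interval $I_{t+1}$ lies to the right of $I_t$, across a gap of length
$$d_t\asymp\varepsilon_t^{3/5}.$$
These constants do not depend on $T$. Since $3\beta/5>1$, the intervals accumulate at a finite point $u_i^*$. Both $u_i^*$ and $\min I_0$ tend to $0$ as $T\to\infty$.

**Part B: the loss.** Define $\psi_i$ by $\psi_i(0)=0$ and the following derivative. Set $\psi_i'=-a_i\varepsilon_t$ on $I_t$, $\psi_i'=-a_i\varepsilon_0$ to the left of $I_0$, and $\psi_i'=0$ on $[u_i^*,\infty)$. Join consecutive values by smooth steps. On the gap after $I_t$,
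$$0\le\psi_i''\lesssim\frac{\varepsilon_t^{2/5}}{t+T},\qquad|\psi_i'''|\lesssim\frac{\varepsilon_t-\varepsilon_{t+1}}{d_t^2}\lesssim(t+T)^{\beta/5-1}.$$
Both $\psi_i'$ and $\psi_i''$ tend to zero at $u_i^*$. For large $T$, the function $\psi_i$ is therefore $C^2$, and $\psi_i''$ is $1$-Lipschitz with values in $[0,1]$. The same holds for
$$l_i(u)=\psi_i(u)+b(\min I_0-u)+b(u-u_i^*),$$
because the three second derivatives are supported on non-overlapping intervals. As $T\to\infty$, $l_i$ converges locally uniformly to $b(-u)+b(u)$. By Lemma B.1, the resulting loss is admissible for large $T$. Fix such a $T$.

**Part C: the rate.** This loss has the prescribed derivatives at all visited points, so GRN follows the trajectory of Part A. After $k$ rounds the counter satisfies $t\le k$. Integrating $-l_i'$ over the remaining gaps gives
$$\Delta_k\gtrsim\sum_{j\ge t}\varepsilon_{j+1}d_j\gtrsim(k+T)^{1-8\beta/5}.$$
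As $\beta\downarrow5/3$, the exponent tends to $-5/3$. $\square$

### C.3 Non-isolating Families

*Proof of Theorem 3.4 for non-isolating $\Pi$.* Suppose that point $1$ cannot be isolated. Fix $p\ge3$, and define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(v)=\min\{|v|^{p-2},1\}/p$. Take $l_1(u)=\chi(v_0-u)$ and $l_i(u)=u^2/2$ for $i\ge2$. By Lemma B.1, this loss is admissible for small $v_0>0$.

Write $v=v_0-u_1$, $r=(u_i)_{i\ge2}$ and $\varepsilon=|\chi'(v)|\asymp|v|^{p-1}$. Since the loss decreases, $v,r,h_{(1)}$ and $\lambda$ are uniformly $o(1)$ as $v_0\to0$. Every leaf meets $\{2,\dots,N\}$. Let $P_\pi$ average over these intersections. Then (2) gives
$$r^+=r-\eta P_\pi r+o(|r|)+\mathcal O(\varepsilon),\qquad\sqrt{\Gamma(\pi)}=|P_\pi r|+o(|r|)+\mathcal O(\varepsilon),$$
and $|v^+-v|\lesssim|r|+\varepsilon$.

Since $\Pi$ is spanning, $\max_\pi|P_\pi r|\gtrsim|r|$. By (9), $r$ contracts whenever $|r|/\varepsilon$ exceeds a large constant. Thus there are $c_2\in(0,1)$ and $C_2>0$, independent of small $v_0$, with
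$$|r^+|\le(1-c_2)|r|+C_2\varepsilon.$$

We claim that $v>0$ and $|r|\le(2C_2/c_2)\varepsilon$ in every round. This holds initially, since $r=0$. If it holds in one round, then $|v^+-v|\lesssim v^{p-1}$. For small $v_0$ this gives $v^+>0$ and $\varepsilon^+\ge(1-c_2/2)\varepsilon$. Therefore
$$|r^+|\le(1-c_2/2)(2C_2/c_2)\varepsilon\le(2C_2/c_2)\varepsilon^+,$$
which proves the claim.

It follows that $v^{2-p}$ increases by $\mathcal O(1)$ per round. Hence $\Delta_k\gtrsim v_k^p\gtrsim k^{-p/(p-2)}$, and it remains to take $p$ large. $\square$

### C.4 Binary Cross Entropy

*Proof of Proposition 5.1.* The first two sample losses have minimizers $-\log2$ and $\log2$, and curvature $2/9$ there. Multiply $L$ and $M$ by $9/2$, which does not change the iterates. Then (6) holds with
$$\pi^*=\{\{1,2\},\{3\}\},\qquad a=(0,0,1),\qquad r=(u_1+\log2,\ u_2-\log2),\qquad\varepsilon=\frac{9/2}{1+e^{u_3}}.$$

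**Part A: excluding exact cancellation.** Fix a finite sequence of partitions and apply the leaf updates (2) along it. Since $g_{(3)}$ never vanishes, the final value of $r_1-r_2$ is a real-analytic function of $\eta\in\mathbb R$. It equals $2\log2$ at $\eta=0$, so it has at most countably many zeros. There are countably many finite sequences. Outside a countable set of learning rates, we therefore have $r^\circ\ne0$ in every round. Fix such an $\eta$.

**Part B: reaching the critical size.** By Lemma A.1, the selected gains are summable. The family is isolating and $h_{(i)}+\lambda$ is bounded, so $g_k\to0$. Hence $r\to0$ and $\varepsilon\to0$.

The steps tend to zero because $\|s\|\le\sqrt{\|g\|/M}$. Since $|\mathrm d\log\varepsilon/\mathrm du_3|\le1$, it follows that $\rho^+/\rho\to1$. By Lemma C.1(1), we have $|r|\le2C_1\rho$ in all sufficiently late rounds.

There are infinitely many exceptional rounds, since otherwise $r^\circ$ would eventually be a nonzero constant. After each late exceptional round, $|r^\circ|\ge c_1\rho/2$ by Lemma C.1(3). Regular rounds preserve this inequality, because they fix $r^\circ$ and decrease $\rho$. Thus eventually $|r|\asymp\rho$ and $\lambda\asymp\varepsilon^{2/5}$. Each late exceptional round lowers the bounded quantity $|r|^2/\rho^2$ by at least $c_1/2$, so runs of such rounds have bounded length.

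**Part C: the rate.** By (7), a regular round increases $u_3$ by $\asymp\varepsilon^{3/5}$. In an exceptional round the third point lies in an anchored leaf and moves by $\mathcal O(\varepsilon^{4/5})$. For large $u_3$,
$$\frac{\mathrm d}{\mathrm du_3}\varepsilon^{-3/5}\asymp\varepsilon^{-3/5}.$$
So $\varepsilon^{-3/5}$ increases by $\asymp1$ in regular rounds and changes by $o(1)$ in exceptional rounds. We conclude that $\varepsilon^{-3/5}\asymp k$ after $k$ rounds, and therefore
$$\Delta_k\asymp\varepsilon+|r|^2\asymp\varepsilon\asymp k^{-5/3}.\qquad\square$$
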